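\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,a4wide}

\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title[Factorization in the maximal ideals of $A_0+AP_+$]{Factorization in the maximal ideals of an algebra of stable transfer functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A_0+AP_+$ be the Banach algebra of functions on the closed right half-plane that split into a holomorphic part vanishing at infinity and a causal almost periodic part. For each of its maximal ideals $\fM$, we find how many products of two elements of $\fM$ are needed to write every element of the closure of $\fM^2$. Our results are:
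\begin{enumerate}
\item Two products always suffice. One suffices exactly when $\fM$ comes from a point of the closed half-plane or of the Bohr compactification of the imaginary axis.
\item If $0<|c_{k+1}|\leq |c_k|/10$, then $\sum c_ke^{-s/k!}$ is a product of two elements vanishing at $+\infty$ if and only if $\inf|c_{k+1}/c_k|=0$.
\item For every dense subgroup $\Gamma$ of $\mR$, the convolution algebra $\ell^1(\Gamma_{>0})$ and the maximal ideal at the centre of the big disc algebra of $\Gamma$ factor weakly, but do not factor.
\end{enumerate}
In control-theoretic terms, a system in this class with zero feedthrough is always a parallel connection of two cascades of such systems, but need not be a single cascade.
\end{abstract}
\maketitle

\section{Introduction}

Our goal is to find out how much of Cohen's factorization theorem holds in each maximal ideal of the algebra $A_0+AP_+$.

Frentz and Sasane \cite{FS} proposed this algebra as a class of stable transfer functions. It is the closure, in the Hardy algebra $H^\infty$ of the right half-plane, of the algebra $\calA_+$ of Laplace transforms of finite measures on $[0,\infty)$ without a singular non-atomic part. Explicitly, let $\mC_{\geq0}=\{s\in\mC:\re s\geq0\}$ and $e_t(s)=e^{-ts}$. Then $A_0$ consists of the continuous functions on $\mC_{\geq0}$ that are holomorphic in the interior and vanish at infinity, $AP_+$ is the closed span of $\{e_t:t\geq0\}$, and the norm is the supremum norm. By \cite[Theorem 3.2]{FS}, every nonzero complex homomorphism $\varphi$ of $A_0+AP_+$ is one of the following:
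\begin{itemize}
\item[(a)] evaluation at a point of $\mC_{\geq0}$;
\item[(b)] the map $f\mapsto f(+\infty):=\lim_{x\to+\infty}f(x)$;
\item[(c)] a map $\varphi_{\sigma,\chi}$ which vanishes on $A_0$ and sends $e_t$ to $e^{-\sigma t}\chi(t)$, where $\sigma\geq0$ and $\chi$ is a character of the discrete group $\mR$.
\end{itemize}
We write $\fM_\varphi=\ker\varphi$, and $\fM_\infty$ for the kernel in case (b).

The proof in \cite{FS} that $A_0+AP_+$ is not a GCD domain rests on Cohen's theorem in one particular maximal ideal, the one at $s=0$, where every element is a product of two others. We ask what takes the place of this fact in the remaining maximal ideals. The following number measures the answer.

\begin{definition}
Let $I$ be a commutative Banach algebra, and let $I^2$ be the linear span of the products $gh$ with $g,h\in I$. The \emph{width} of $I$ is the least $N\geq1$ such that every element of the closure of $I^2$ is a sum of $N$ such products, and is infinite if there is no such $N$. As usual, $I$ \emph{factors weakly} if $I=I^2$, and $I$ \emph{factors} if each of its elements is a single product.
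\end{definition}

Our first main result gives all the widths.

\begin{theorem}\label{width}
The maximal ideal $\fM_\varphi$ of $A_0+AP_+$ has
\begin{enumerate}
\item width $1$ if $\varphi$ is of type \textup{(a)}, or of type \textup{(c)} with $\sigma=0$;
\item width $2$ if $\varphi$ is of type \textup{(b)}, or of type \textup{(c)} with $\sigma>0$.
\end{enumerate}
\end{theorem}

The hard case is (b). There the upper bound comes from a two-term version of Cohen's theorem which needs no approximate identity.

\begin{theorem}\label{two}
Let $B$ be a commutative Banach algebra with an identity of norm $1$, and let $\Gamma$ be a dense subgroup of $\mR$. Let $e_t\in B$ \textup{(}$t\in\Gamma$, $t\geq0$\textup{)} satisfy $e_0=1$, $e_te_{t'}=e_{t+t'}$ and $\|e_tx\|=\|x\|$ for all $x\in B$. Let $I$ be the closure of $\bigcup_{t>0}e_tB$. Then for every null sequence $(f_n)$ in $I$ there are $g_0,g_1\in I$ and null sequences $(x_n),(y_n)$ in $I$ such that
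\[
f_n=g_0x_n+g_1y_n\quad\text{for all }n.
\]
\end{theorem}

The lower bound comes from an exact criterion for a class of lacunary series. For a subgroup $\Gamma$ of $\mR$, we identify the convolution algebra $\ell^1(\Gamma_{>0})$ with the algebra of series $\sum_{t\in\Gamma,\,t>0}x_te_t$ with $\sum|x_t|<\infty$. Admissible sequences are defined in Section~\ref{prel}. The sequence $t_k=1/k!$ is one, and every dense subgroup of $\mR$ contains one.

\begin{theorem}\label{crit}
Let $(t_k)_{k\geq1}$ be admissible, let $c_k\in\mC$ satisfy $0<|c_{k+1}|\leq|c_k|/10$, and let
\[
f(s)=\sum_{k\geq1}c_ke^{-t_ks}.
\]
Then these three conditions are equivalent:
\begin{enumerate}
\item $f=gh$ for some $g,h\in\fM_\infty$.
\item $f=gh$ for some $g,h\in\ell^1(\mR_{>0})$.
\item $\inf_k|c_{k+1}/c_k|=0$.
\end{enumerate}
In particular, $\sum_{k\geq1}10^{-k}e^{-s/k!}$ is not a product of two elements of $\fM_\infty$.
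\end{theorem}

Theorems~\ref{two} and~\ref{crit} also apply to several classical subalgebras. Let $M_\Gamma$ be the uniform closure of $\ell^1(\Gamma_{>0})$. This is the maximal ideal at the centre of the big disc algebra $\mC+M_\Gamma$ of Arens and Singer \cite{AS}.

\begin{corollary}\label{cor}
Let $\Gamma$ be a dense subgroup of $\mR$. In each of the algebras
\[
\ell^1(\Gamma_{>0}),\qquad M_\Gamma,\qquad \calA_+\cap\fM_\infty,\qquad \fM_\infty,
\]
every element is a sum of two products, and some element is not a product.
\end{corollary}

Factorization without approximate identities is surveyed by Dales, Feinstein and Pham \cite{DFP}. Commutative Banach algebras which factor weakly but do not factor were constructed by Willis \cite{Wi}. We know of no earlier example which is a maximal ideal of a uniform algebra. In $H^\infty$, the maximal ideal at a one-point Gleason part factors, by Hoffman's theorem \cite{Ho}, although two of its elements need not have a common factor in it \cite{Ou}. Point derivations, and hence squares of maximal ideals, in sup-norm algebras were studied by Sidney \cite{Si}, and we claim no novelty for the bare equality $M_\Gamma=M_\Gamma^2$. Whether $\ell^1(\mQ_{>0})$ factors is an older question. To our knowledge it goes back to work of Gr{\o}nb{\ae}k (see \cite{Gr}, \cite{DFP}) and has remained open. Corollary~\ref{cor} answers it in the negative.

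For control theory, the results read as follows. Products and sums of transfer functions describe series and parallel connections, and $f(+\infty)$ is the feedthrough of $f$.
\begin{enumerate}
\item Two branches: a system in $\calA_+$ or in $A_0+AP_+$ with zero feedthrough is a parallel connection of two cascades, each made of two such systems from the same class.
\item One branch: the delay system $y(t)=\sum_{k\geq1}10^{-k}u(t-1/k!)$ is not a cascade of two such systems, although every finite truncation of it is.
\end{enumerate}
Here is the plan of the article:
\begin{enumerate}
\item Section~\ref{prel} collects notation and classical tools.
\item Section~\ref{sectwo} contains the proof of Theorem~\ref{two}.
\item Section~\ref{seczeros} shows that the zeros of a divisor of our lacunary series are rigid when $\inf|c_{k+1}/c_k|>0$.
\item Section~\ref{secnot} uses this to prove Theorem~\ref{crit} and Corollary~\ref{cor}.
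\item Section~\ref{secrest} treats the other maximal ideals and completes the proof of Theorem~\ref{width}.
\end{enumerate}

\section{Preliminaries and notation}\label{prel}

Since $A_0$ is an ideal and $A_0\cap AP_+=\{0\}$, taking the almost periodic part, $f\mapsto f_{AP_+}$, is an algebra homomorphism. It preserves $f(+\infty)$.

The characters of the discrete group $\mR$ form a compact group, the Bohr compactification. By Kronecker's theorem, for each character $\chi$ the map $e_t\mapsto\chi(t)e_t$ extends to an isometric automorphism $g\mapsto g_\chi$ of $AP_+$. For fixed $g$, the map $\chi\mapsto g_\chi$ is norm continuous, as this is clear for finite sums. The character $\chi_T(t)=e^{-itT}$ gives the translate $g(\cdot+iT)$, and $\varphi_{\sigma,\chi}(f)=(f_{AP_+})_\chi(\sigma)$.

We need the theorems of Cohen \cite{Co} and of Bohr (see \cite{JT}).

\begin{proposition}[Cohen]\label{cohen}
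A commutative Banach algebra with a bounded approximate identity factors.
\end{proposition}

\begin{proposition}[Bohr]\label{bohr}
An almost periodic function on $\mR$ which is bounded away from zero has the form $e^{i\alpha y+G(y)}$, where $\alpha\in\mR$ and $G$ is almost periodic.
\end{proposition}

We also need two facts from potential theory; see \cite[Chapter 4]{Ra} and \cite[Chapter I]{Ga}.

\begin{proposition}\label{pot}
\mbox{}
\begin{enumerate}
\item \textup{(Two-constants theorem.)} Let $U$ be bounded and holomorphic on a domain $\Omega$ contained in a strip, and continuous on $\overline\Omega$. If $|U|\leq M$ on $\partial\Omega$ and $|U|\leq\varepsilon M$ on a closed subset $L$ of $\partial\Omega$, then $|U(s)|\leq M\varepsilon^{\omega(s)}$ in $\Omega$, where $\omega$ is the harmonic measure of $L$.
\item \textup{(Herglotz.)} Let $V\geq0$ be harmonic for $\re s>\beta$, continuous for $\re s\geq\beta$, and bounded on $\re s=\beta$. Then $V(s)-\alpha\re s$ is bounded for some $\alpha\geq0$.
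\end{enumerate}
\end{proposition}

\begin{definition}\label{adm}
A sequence $(t_k)_{k\geq1}$ of positive numbers is \emph{admissible} if $t_k\leq t_{k-1}/k$ for $k\geq2$, and there are $T_k>0$ such that, as $k\to\infty$,
\begin{enumerate}
\item $t_kT_k\to2\pi$;
\item $\sum_{l\geq1}|e^{-it_lT_k}-1|\to0$;
\item $e^{-itT_k}\to1$ for every $t$ in the $\mQ$-linear span $\Lambda$ of the sequence.
\end{enumerate}
\end{definition}

For $t_k=1/k!$ one can take $T_k=2\pi k!$.

\begin{lemma}\label{exist}
Every dense subgroup $\Gamma$ of $\mR$ contains an admissible sequence.
\end{lemma}

\begin{proof}
Fix a countable set $S\subset\Gamma_{>0}$ with infimum $0$, and list its $\mQ$-linear span as $\mu_1,\mu_2,\dots$. Take $t_1\in S$ and $T_1=1$, and suppose that $t_l,T_l$ are chosen for $l<k$. By almost periodicity there is $L>0$ such that every interval of length $L$ contains a $T$ with
\[
|e^{-itT}-1|<k^{-2}\quad\text{for }t\in\{t_1,\dots,t_{k-1},\mu_1,\dots,\mu_k\}.
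\]
Choose $t_k\in S$ with $t_k\leq t_{k-1}/k$ and $t_k(L+T_1+\dots+T_{k-1})\leq2^{-k}$, and let $T_k$ be such a $T$ in $[2\pi/t_k,\,2\pi/t_k+L]$. Then (1) and (3) hold, and the sum in (2) is at most $1/k+\sum_{l\geq k}2^{-l}$.
\end{proof}

Given an admissible sequence, we put $\lambda_j=t_j-t_{j+1}$. The $\lambda_j$ decrease strictly, $\lambda_j/t_j\to1$, and
\begin{equation}\label{gaps}
\frac1{t_j}\geq\frac{j!}{t_1},\qquad \lambda_{j-1}\geq(j-1)t_j,\qquad t_k-t_j\geq(j-k)\lambda_{j-1}\quad(k<j).
\end{equation}

\section{Every element of $\fM_\infty$ is a sum of two products}\label{sectwo}

In this section we prove Theorem~\ref{two}. The elements $g_0,g_1$ will be the even and odd parts of a lacunary series. This splitting is familiar from the construction of Ramey and Ullrich \cite{RU}, where it gives lower bounds for moduli. Here we need exact membership in the ideal generated by $g_0,g_1$, with bounds fixed in advance.

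Put $K_0=0$ and $K_j=2^j+2^{j+1}K_{j-1}$, and fix integers
\[
N_j\geq j+5\quad\text{with}\quad 2^{1-N_j}K_{j+2}\leq2^{-j}\qquad(j\geq1).
\]

\begin{lemma}\label{bezout}
Let $u_j,p_j\in B$ have norm at most $1$ and satisfy $u_j=p_ju_{j+1}^{N_j}$ for $j\geq1$. Put
\[
g_0=\sum_{j\text{ even}}2^{-j}u_j,\qquad g_1=\sum_{j\text{ odd}}2^{-j}u_j.
\]
Then $u_j=a_jg_0+b_jg_1$ for some $a_j,b_j\in B$ with $\|a_j\|+\|b_j\|\leq2K_{j+1}+2$.
\end{lemma}

\begin{proof}
Let $\calI(K)=\{ag_0+bg_1:\|a\|+\|b\|\leq K\}$. From $u^N-v^N=(u-v)\sum_{l<N}u^{N-1-l}v^l$ we get
\begin{equation}\label{power}
\|u\|\leq1,\quad\|v\|\leq\tfrac12,\quad u-v\in\calI(K)\quad\Longrightarrow\quad u^N-v^N\in\calI(2K).
\end{equation}

We first construct $v_j\in B$ with $\|v_j\|\leq1/2$ and $u_j-v_j\in\calI(K_j)$. If $\nu\in\{0,1\}$ has the parity of $j$, then
\[
u_j=2^jg_\nu-x_j-y_j,\qquad x_j=\sum_{l\geq1}4^{-l}u_{j+2l},\qquad y_j=\sum_{1\leq l<j/2}4^lu_{j-2l},
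\]
and $\|x_j\|\leq1/3$. For $j=1,2$ we have $y_j=0$, and we take $v_j=-x_j$. For $j\geq3$, let $N=N_{j-2}\geq j+3$. Each $u_{j-2l}$ is $u_{j-1}^N$ times an element of norm at most $1$, so $y_j=q_ju_{j-1}^N$ with $\|q_j\|\leq2^j$. Take $v_j=-x_j-q_jv_{j-1}^N$. Then $\|v_j\|\leq\frac13+\frac18<\frac12$, and by \eqref{power},
\[
u_j-v_j=2^jg_\nu-q_j\bigl(u_{j-1}^N-v_{j-1}^N\bigr)\in\calI(2^j+2^{j+1}K_{j-1})=\calI(K_j).
\]

Next, write $u_j=r_j+d_ju_{j+1}$, where
\[
d_j=p_jv_{j+1}^{N_j-1},\qquad r_j=p_ju_{j+1}\bigl(u_{j+1}^{N_j-1}-v_{j+1}^{N_j-1}\bigr)\in\calI(2K_{j+1}).
\]
Since $\|d_l\|\leq2^{1-N_l}$, iteration gives
\[
u_j=r_j+\sum_{l\geq j}d_j\cdots d_l\,r_{l+1}.
\]
The term with index $l$ lies in $\calI(2^{1-N_l}\cdot2K_{l+2})\subset\calI(2^{1-l})$. So the coefficients of $g_0$ and $g_1$ form absolutely convergent series, and $u_j\in\calI(2K_{j+1}+2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}]
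Let $E$ be the Banach $B$-module of null sequences in $B$, with the supremum norm. Each $e_t$ acts isometrically on $E$, and $F=(f_n)$ lies in the closure of the subspace $E_0=\bigcup_{t>0}e_tE$. Hence we can write
\[
F=\sum_{j\geq1}F_j,\qquad F_j\in E_0,\qquad\sum_{j\geq1}(K_{j+1}+1)\|F_j\|<\infty.
\]
Choose positive $\tau_j\in\Gamma$ successively so that $F_j\in e_{2\tau_j}E$ and $N_j\tau_{j+1}\leq\tau_j$. Lemma~\ref{bezout} applies to $u_j=e_{\tau_j}$. We have $F_j=u_j^2F_j'$ with $\|F_j'\|=\|F_j\|$, and so
\[
F=g_0\sum_{j\geq1}a_ju_jF_j'+g_1\sum_{j\geq1}b_ju_jF_j'.
\]
Both series converge absolutely in $E$. Their entries lie in $I$, and so do $g_0$ and $g_1$.
\end{proof}

\begin{corollary}\label{upper}
In each of the four algebras in Corollary~\ref{cor}, every element is a sum of two products.
\end{corollary}

\begin{proof}
Let $B$ be $\mC+\ell^1(\Gamma_{>0})$, $\mC+M_\Gamma$, $\calA_+$ or $A_0+AP_+$. The first and third carry the total variation norm, and the others the supremum norm. In each case multiplication by $e_t$ is isometric, and $I=B\cap\fM_\infty$. For the last case, note that $e_tf\to f$ uniformly as $t\to0$ when $f\in A_0$.
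\end{proof}

\section{Rigidity of the zeros of a lacunary series}\label{seczeros}

In this section $f$ is as in Theorem~\ref{crit}, and we assume that
\begin{equation}\label{rho}
0<\rho\leq|c_{k+1}/c_k|\leq1/10\qquad(k\geq1).
\end{equation}
The letter $C$ stands for constants depending only on $\rho$. We will see that, far to the right, the zeros of $f$ are simple and form vertical rows. We then show that a small perturbation of a factorization of $f$ cannot move any of these zeros from one factor to the other.

Put $b=2\log(1/\rho)+5$, fix an integer $j_0\geq25b$, and for $j\geq j_0-1$ let $\beta_j=b/\lambda_j$. Choose $a_j\in\mC$ with $e^{a_j}=-c_j/c_{j+1}$, so that $\log10\leq\re a_j\leq\log(1/\rho)$. For $j\geq j_0$ and $n\in\mZ$, define
\[
S_j=\{s:\beta_{j-1}\leq\re s\leq\beta_j\},\qquad D_{j,n}(x)=\{s:|\lambda_js-a_j-2\pi in|<x\}.
\]
By \eqref{gaps},
\begin{equation}\label{order}
\beta_{j-1}<\frac{b+1}{\lambda_{j-1}}\leq\frac1{t_j}<\frac1{\lambda_j}<\re s<\beta_j\qquad\text{for }s\in\overline{D_{j,n}(1)}.
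\end{equation}
Together with $f$ we consider the perturbations
\[
\widetilde f=\sum_{k\geq1}\omega_kc_ke_{t_k},\qquad|\omega_k|=1,\qquad\eta:=\sum_{k\geq1}|\omega_k-1|\leq\rho/20.
\]
We put $\eta_j=\sum_k10^{-|k-j|}|\omega_k-1|$. Then $\eta_j\leq\eta$ and $\sum_j\eta_j\leq2\eta$.

\begin{lemma}\label{zeros}
Let $j\geq j_0$.
\begin{enumerate}
\item On $S_j$ we have $|f|\leq2|c_j|$ and $|\widetilde f-f|\leq\eta_j|c_j|$.
\item On $S_j$, outside the discs $D_{j,n}(1/2)$, we have $|f|\geq\rho|c_j|/4$.
\item $f$ has one simple zero $\zeta_{j,n}$ in each disc $D_{j,n}(1/4)$, and no other zeros in $S_j$. The same holds for $\widetilde f$, with zeros $\widetilde\zeta_{j,n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $S_j$, \eqref{gaps} gives
\[
|c_ke_{t_k}|\leq|c_j|\,\rho^{-(j-k)}e^{-(j-k)b}=|c_j|(\rho e^{-5})^{j-k}\qquad(k<j).
\]
Thus $|c_ke_{t_k}|\leq10^{-|k-j|}|c_j|$ on $S_j$ for all $k$, and (1) follows. Also $|e_{t_{j+1}}|\geq e^{-b/j}\geq e^{-1/25}$ on $S_j$. Keeping the terms $j$ and $j+1$, we get
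\[
f=c_{j+1}e_{t_{j+1}}\bigl(1-e^{a_j-\lambda_js}+\Delta\bigr),\qquad|\Delta|\leq e^{1/25}\bigl(\tfrac19+0.007\bigr)<\tfrac18\quad\text{on }S_j.
\]
The same formula holds for $\widetilde f$, with $|\Delta|\leq\frac18+e^{1/25}/20<\frac15$. The power series of the logarithm shows that $|1-e^{-z}|\geq1-e^{-x}$ whenever the distance from $z$ to $2\pi i\mZ$ is at least $x$. Since $1-e^{-1/2}>0.39$ and $e^{-1/25}(0.39-\frac18)>\frac14$, we obtain (2). Since $1-e^{-1/4}>\frac15$, Rouch\'e's theorem gives (3).
\end{proof}

We call $\{\zeta_{j,n}:n\in\mZ\}$ the $j$th \emph{row}. The point of the next lemma is that one $\varepsilon$ serves for all the rows, although $f$ tends to zero along them.

\begin{lemma}\label{rigid}
There is $\varepsilon\in(0,\rho/20]$, depending only on $\rho$, with the following property. Let $f=gh$ and $\widetilde f=\widetilde g\widetilde h$ with all factors in $H^\infty$. Suppose that $\eta\leq\varepsilon$, and that $|\widetilde g/g-1|\leq\varepsilon$ on the line $\re s=\beta_{j_0-1}$. Then, for all $j\geq j_0$ and $n\in\mZ$, $g$ has a zero in $D_{j,n}(1)$ if and only if $\widetilde g$ does.
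\end{lemma}

\begin{proof}
Let $q=\widetilde g/g$. By the argument principle, it suffices to prove for all $j\geq j_0$ that
\begin{equation}\label{ind}
|q-1|\leq\tfrac12\quad\text{on the line }\re s=\beta_j\text{ and on the circles }\partial D_{j,n}(1),\ n\in\mZ.
\end{equation}
We use induction. Fix $j\geq j_0$ and assume \eqref{ind} for all indices $l$ with $j_0\leq l<j$.

\medskip
\noindent{\bf Step 1: the poles of $q$ in the earlier rows have small residues.}
Let $j_0\leq l<j$, write $\zeta=\zeta_{l,n}$ and $\widetilde\zeta=\widetilde\zeta_{l,n}$, and let $\gamma_{l,n}$ be the residue of $q$ at $\zeta$. Suppose that $\gamma_{l,n}\neq0$. Then $g(\zeta)=0$, and so $\widetilde g(\widetilde\zeta)=0$ by the induction hypothesis. Hence $q(s)(s-\zeta)/(s-\widetilde\zeta)$ is holomorphic on $\overline{D_{l,n}(1)}$, and its modulus on the boundary is at most $\frac32\cdot\frac53$. Its value at $\zeta$ gives $|\gamma_{l,n}|\leq\frac52|\zeta-\widetilde\zeta|$. The maximum principle for $(s-\zeta)/f(s)$ on the same disc, together with Lemma~\ref{zeros}, gives
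\[
|\widetilde\zeta-\zeta|\leq\frac{5\,|f(\widetilde\zeta)|}{\rho\lambda_l|c_l|}=\frac{5\,|(f-\widetilde f)(\widetilde\zeta)|}{\rho\lambda_l|c_l|}\leq\frac{5\eta_l}{\rho\lambda_l}.
\]
So in all cases $|\gamma_{l,n}|\leq C\eta_l/\lambda_l$. Define
\[
P(s)=\sum_{j_0\leq l<j}\ \sum_{n\in\mZ}\gamma_{l,n}\left(\frac1{s-\zeta_{l,n}}-\frac1{s+\overline{\zeta_{l,n}}}\right).
\]
For $\re s\geq0$, the bracket has modulus at most $2\re\zeta_{l,n}/|s-\zeta_{l,n}|^2$. The general term is therefore bounded by $C\eta_l|\lambda_l(s-\zeta_{l,n})|^{-2}$. Summing over $n$ and then over $l$, we find
\begin{equation}\label{Psmall}
|P|\leq C\varepsilon\quad\text{on }\mC_{\geq0}\text{ outside the discs }D_{l,n}(1/2),\ j_0\leq l<j.
\end{equation}

\medskip
\noindent{\bf Step 2: a bound independent of $j$.}
Let
\[
\Omega=\Bigl\{s:\beta_{j_0-1}<\re s<\frac{b+1}{\lambda_j}\Bigr\}\setminus\bigcup_{n\in\mZ}\overline{D_{j,n}(1/2)},\qquad U=q-1-P.
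\]
The poles of $q$ are simple, and by \eqref{order} those in $\overline\Omega$ belong to the rows $l<j$. Hence $U$ is holomorphic on $\overline\Omega$. It is also bounded there. Indeed, outside the discs $D_{l,n}(1/2)$ this follows from $q=\widetilde gh/f$ and Lemma~\ref{zeros}(2), and inside them from the maximum principle.

On the left edge of $\Omega$ we have $|U|\leq C\varepsilon$. On the line $\re s=\beta_{j-1}$ we have $|q|\leq3/2$, by the induction hypothesis or, if $j=j_0$, by assumption. Thus $|qf|\leq3|c_j|$ on this line. But $qf=\widetilde gh\in H^\infty$, so the same bound holds everywhere to the right of the line. The part of $\partial\Omega$ other than the left edge lies there. On that part $|f|\geq\rho^2|c_j|/4$, by Lemma~\ref{zeros}(2) for $j$ and $j+1$. Consequently $|U|\leq C$ on all of $\partial\Omega$.

\medskip
\noindent{\bf Step 3: the two-constants theorem.}
Use the variable $z=\lambda_js$, and let $\omega$ be the harmonic measure of the left edge of $\Omega$. By \eqref{order} this edge is a line $\re z=x$ with $0<x\leq1$, and $\Omega$ contains the strip $x<\re z<3/2$. Comparison with a linear function shows that $\omega\geq1/6$ on $\re z=5/4$. Each point of the line and circles in \eqref{ind} can be joined to $\re z=5/4$ by a path in $\Omega$ of length at most $b+\pi$ which stays at distance at least $1/4$ from $\partial\Omega$. By Harnack's inequality, $\omega\geq\vartheta$ at all such points, where $\vartheta>0$ depends only on $\rho$. Proposition~\ref{pot}(1) and \eqref{Psmall} now give
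\[
|q-1|\leq C\varepsilon^\vartheta+C\varepsilon
\]
at these points. This is at most $1/2$ if $\varepsilon$ is small enough in terms of $\rho$ alone.
\end{proof}

\section{$\fM_\infty$ does not factor}\label{secnot}

We now prove Theorem~\ref{crit}. We begin with two lemmas, which keep the assumption \eqref{rho} and the notation of Section~\ref{seczeros}. If $f=gh$, then each $\zeta_{j,n}$, being simple, is a zero of exactly one factor. The first lemma says that almost periodic factors eventually take whole rows, and the second that they cannot keep taking turns.

\begin{lemma}\label{rows}
Assume \eqref{rho}, and let $f=gh$ with $g,h\in AP_+$. Then for all large $j$, one of $g,h$ vanishes on the whole $j$th row.
\end{lemma}

\begin{proof}
Suppose that the set $\mathcal K$ of indices for which this fails is infinite. Let $T_k$ and $\Lambda$ be as in Definition~\ref{adm}, and let $\chi$ be a cluster point of $(\chi_{T_k})_{k\in\mathcal K}$ in the Bohr compactification. Then $\chi$ belongs to the group $\Lambda^\perp$ of characters equal to $1$ on $\Lambda$. This group is dual to the torsion-free group $\mR/\Lambda$, and so is connected \cite[Theorem 2.5.6]{Ru}.

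For $\psi\in\Lambda^\perp$ we have $g_\psi h_\psi=f_\psi=f$. If $\zeta$ is a simple zero of $f$, then the closed sets $\{\psi:g_\psi(\zeta)=0\}$ and $\{\psi:h_\psi(\zeta)=0\}$ partition $\Lambda^\perp$, so one of them is empty. Hence $g_\chi$ and $g$ vanish at the same points $\zeta_{j,n}$.

On the line $\re s=\beta_{j_0-1}$, the function $|g_\chi|\geq|f|/\|h\|_\infty$ is bounded away from zero. Since $\psi\mapsto g_\psi$ is norm continuous, and by Definition~\ref{adm}(2), there are arbitrarily large $k\in\mathcal K$ for which Lemma~\ref{rigid} applies to
\[
f=g_\chi h_\chi\quad\text{and}\quad\widetilde f=f(\cdot+iT_k)=g(\cdot+iT_k)\,h(\cdot+iT_k).
\]
For such $k$ and every $n$, it shows that $g(\zeta_{k,n})=0$ if and only if $g$ has a zero in $D_{k,n}(1)+iT_k$. Now $\lambda_kT_k\to2\pi$, so for large $k$ the only zero of $f$ in this disc is $\zeta_{k,n+1}$. Thus $g$ vanishes at all or none of the points of the $k$th row, contrary to $k\in\mathcal K$.
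\end{proof}

\begin{lemma}\label{turns}
Assume \eqref{rho}, and let $f=gh$ with $g,h\in AP_+$. Then one of $g,h$ has no zeros in some right half-plane.
\end{lemma}

\begin{proof}
Take $j_1\geq j_0$ such that the conclusion of Lemma~\ref{rows} holds for $j\geq j_1$; we will enlarge $j_1$ below. For $j\geq j_1$, let $\theta_j=1$ if $g$ vanishes on the $j$th row, and $\theta_j=0$ if $h$ does. We must show that $\theta_j$ is eventually constant.

Let $L_j$ be the line $\re s=1/t_j$. By \eqref{order} and Lemma~\ref{zeros}, the zeros of $f$ between $L_j$ and $L_{j+1}$ are those of the $j$th row, and
\begin{equation}\label{lower}
|f|\geq\rho^j|c_1|/4\quad\text{on }L_j.
\end{equation}
So for $F\in\{f,g,h\}$ the function $F'/F$ is almost periodic on $L_j$. For $\lambda>0$ we may therefore define
\[
m_j(F,\lambda)=\frac1\lambda\cdot\Bigl(\text{mean value of }\frac{F'(s)}{F(s)}e^{-\lambda s}\text{ on }L_j\Bigr).
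\]
Clearly $m_j(f,\lambda)=m_j(g,\lambda)+m_j(h,\lambda)$. The factor $F$ which has no zero in the $j$th row is bounded away from zero between $L_j$ and $L_{j+1}$: use Lemma~\ref{zeros}(2) outside the discs, and the minimum principle inside them. By Cauchy's theorem, $m_j(F,\lambda)=m_{j+1}(F,\lambda)$ for this factor. Hence
\[
m_j(g,\lambda)-m_{j+1}(g,\lambda)=\theta_j\bigl(m_j(f,\lambda)-m_{j+1}(f,\lambda)\bigr).
\]
By \eqref{gaps} and \eqref{lower}, $m_j(F,\lambda)=O(\rho^{-j}e^{-\lambda j!/t_1})$ as $j\to\infty$, for fixed $F$ and $\lambda$. Summation by parts gives
\begin{equation}\label{abel}
m_{j_1}(g,\lambda)=\theta_{j_1}m_{j_1}(f,\lambda)+\sum_{j>j_1}(\theta_j-\theta_{j-1})\,m_j(f,\lambda).
\end{equation}

We estimate the right side at $\lambda=\lambda_J$, where $J>j_1$. Write $f=c_je_{t_j}(1+\Phi_j+\Psi_j)$, with
\[
\Phi_j=\sum_{k>j}\frac{c_k}{c_j}e^{(t_j-t_k)s},\qquad\Psi_j=\sum_{k<j}\frac{c_k}{c_j}e^{(t_j-t_k)s}.
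\]
On $L_j$, the moduli of the terms of $\Phi_j$ add up to at most $e/9$, and by \eqref{gaps},
\[
|\Psi_j|\leq\sum_{l\geq1}(\rho^{-1}e^{1-j})^l\leq\min\{Ce^{-j},\,1/10\}.
\]
Thus $G_j=\log(1+\Phi_j+\Psi_j)$ satisfies $|G_j|\leq1$ and $|G_j-\log(1+\Phi_j)|\leq Ce^{-j}$ on $L_j$. Integration by parts shows that $m_j(f,\lambda)$ is the mean value of $G_je^{-\lambda s}$ on $L_j$. On this line, $\log(1+\Phi_j)$ is an absolutely convergent sum of exponentials. One term is $(c_{j+1}/c_j)e^{\lambda_js}$, and all the others have exponents larger than $\lambda_j$. Since the $\lambda_j$ decrease strictly, we obtain
\[
|m_j(f,\lambda_J)|\leq Ce^{-j}\quad(j<J),\qquad\Bigl|m_J(f,\lambda_J)-\frac{c_{J+1}}{c_J}\Bigr|\leq Ce^{-J}.
\]
For $j>J$, \eqref{gaps} gives $|m_j(f,\lambda_J)|\leq e^{-\lambda_J/t_j}\leq e^{1-j}$. Inserting these estimates in \eqref{abel}, and taking $j_1$ large enough in terms of $\rho$, we get
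\begin{equation}\label{jump}
|m_{j_1}(g,\lambda_J)|\geq\rho\,|\theta_J-\theta_{J-1}|-\rho/2\qquad(J>j_1).
\end{equation}

On the other hand, Proposition~\ref{bohr} gives $g(1/t_{j_1}+iy)=e^{i\alpha y+G(y)}$ with $G$ almost periodic. Integrating by parts again, we see that $m_{j_1}(g,\lambda)$ is $e^{-\lambda/t_{j_1}}$ times the Fourier--Bohr coefficient of $G$ at $\lambda$. The $\lambda_J$ are distinct, so Bessel's inequality implies that $m_{j_1}(g,\lambda_J)\to0$. By \eqref{jump}, $\theta_J=\theta_{J-1}$ for all large $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{crit}]
Clearly (2) implies (1).

\medskip
\noindent{\bf (1) implies (3).}
Suppose that (1) holds and (3) fails, so that \eqref{rho} holds for some $\rho$. Taking almost periodic parts, we may assume that $g,h\in AP_+\cap\fM_\infty$. By Lemma~\ref{turns} one factor, say $g$, has no zeros in a half-plane $\re s\geq\beta_j$ with $j\geq j_0$. By Lemma~\ref{zeros}(2), it is bounded away from zero on the boundary line. Proposition~\ref{pot}(2), applied to $V=\log(\|g\|_\infty/|g|)$, shows that $\log|g(s)|+\alpha\re s$ is bounded in this half-plane for some $\alpha\geq0$. As $g(+\infty)=0$, we have $\alpha>0$. Then $f(x)=O(e^{-\alpha x})$ as $x\to+\infty$. This contradicts \eqref{lower} at $x=1/t_k\geq k!/t_1$ for large $k$.

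\medskip
\noindent{\bf (3) implies (2).}
We use Wiener--Hopf factorization on a sequence of vertical lines. For $\sigma\geq0$, let $W_\sigma$ be the Banach algebra of formal series $x=\sum_{t\in\mR}x_te_t$ with $\|x\|_\sigma=\sum|x_t|e^{-\sigma t}<\infty$. The product is convolution, and does not depend on $\sigma$. Call $x$ \emph{causal} if $x_t=0$ for $t<0$.

Let $r_k=|c_{k+1}/c_k|$. By (3), there are indices $4\leq j(1)<j(2)<\cdots$ such that
\[
r_{j(m)}=\min_{k\leq j(m)}r_k\quad\text{and}\quad3r_{j(m)}^{1/2}\leq2^{-m}.
\]
Put $\tau_m=t_{j(m)}$ and $\sigma_m=(2\tau_m)^{-1}\log(1/r_{j(m)})$; the $\sigma_m$ increase. For $j=j(m)$ and $r=r_j$, write $f=c_je_{\tau_m}(1+\phi_m)$. Estimating the terms with $k>j$ and $k<j$ separately, we get from \eqref{gaps} that
\[
\|\phi_m\|_{\sigma_m}\leq\tfrac{10}9\,r\cdot r^{-1/2}+\sum_{l\geq1}r^{-l}r^{l(j-1)/2}\leq3r^{1/2}\leq2^{-m}.
\]
So in $W_{\sigma_m}$ we have $\log(1+\phi_m)=X_m+Y_m$, where $Y_m$ is causal and $X_m$ involves only $t<0$. The latter property gives
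\[
\|X_m\|_\sigma\leq\|X_m\|_{\sigma_m}\leq2^{1-m}\qquad(0\leq\sigma\leq\sigma_m).
\]
Hence $p_m=e_{\tau_m}\exp X_m$ is invertible in $W_\sigma$ for $0\leq\sigma\leq\sigma_m$. The series $fp_m^{-1}=c_{j(m)}\exp Y_m$ is causal, and has a causal inverse in $W_{\sigma_m}$. It follows that
\[
q_m:=p_mp_{m+1}^{-1}=e_{\tau_m-\tau_{m+1}}\exp(X_m-X_{m+1})\in W_0
\]
is causal, because it equals $(fp_m^{-1})^{-1}(fp_{m+1}^{-1})$ in $W_{\sigma_m}$. Now define, in $W_0$,
\[
g=e_\alpha\exp\sum_{m\text{ odd}}(X_m-X_{m+1}),\qquad\alpha=\sum_{m\text{ odd}}(\tau_m-\tau_{m+1}).
\]
Truncating only the sum in the exponential at $m\leq M$, we obtain the element
\[
e_{\alpha_M}\prod_{m\text{ odd},\,m\leq M}q_m,\qquad\alpha_M=\sum_{m\text{ odd},\,m>M}(\tau_m-\tau_{m+1})>0,
\]
which lies in $\ell^1(\mR_{>0})$. These elements converge to $g$ in $W_0$, so $g\in\ell^1(\mR_{>0})$. The even $m$ give $h_0\in\ell^1(\mR_{>0})$ in the same way, and $gh_0=p_1$. Thus $f=gh$ with $h=h_0\cdot fp_1^{-1}\in\ell^1(\mR_{>0})$.
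\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The first assertion is Corollary~\ref{upper}. By Lemma~\ref{exist}, $\Gamma$ contains an admissible sequence $(t_k)$. Each of the four algebras contains $\sum10^{-k}e_{t_k}$ and is contained in $\fM_\infty$, so Theorem~\ref{crit} gives the second assertion.
\end{proof}

\section{The widths of the other maximal ideals of $A_0+AP_+$}\label{secrest}

In this section we write $R=A_0+AP_+$. For the ideals of type (c) we apply Cohen's theorem, either in $R$ or in a quotient of it. The approximate identity comes from the usual Ces\`aro averaging.

\begin{lemma}\label{average}
Let $Q$ be the quotient of $R$ by a proper closed ideal, possibly zero, and let $(v_t)_{t\geq0}$ be a bounded family in $Q$ with $v_0=1$ and $v_tv_{t'}=v_{t+t'}$. Then the closed ideal $J$ of $Q$ generated by the image of $A_0$ and all the elements $1-v_t$ has a bounded approximate identity.
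\end{lemma}

\begin{proof}
The functions $n/(s+n)$ form a bounded approximate identity for $A_0$; let $z_n$ be their images in $Q$. Put $V_{t,n}=\frac1n\sum_{l=0}^{n-1}v_t^l$. Then $1-V_{t,n}\in J$, and $(1-v_t)V_{t,n}=(1-v_{nt})/n\to0$. For a finite set $\mathcal F\subset[0,\infty)$, consider
\[
1-(1-z_n)\prod_{t\in\mathcal F}V_{t,n}\in J.
\]
These elements are uniformly bounded, because the product is a convex combination of the $v_t$. As $\mathcal F$ and $n$ increase, they act as an approximate identity on each generator of $J$, and hence on $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{width}]
Type (b) is covered by Corollary~\ref{cor}. We take the other cases in turn.

\medskip
\noindent{\bf Type (a).}
Let $\varphi$ be evaluation at $s_0$. If $\re s_0=0$, then $\fM_\varphi$ has a bounded approximate identity, by \cite[Lemma 6.2]{FS} and a vertical translation. So Proposition~\ref{cohen} applies. If $\re s_0>0$, let $u=(s-s_0)/(s+\overline{s_0})$. For $f\in\fM_\varphi$ we have $f/u-f=2(\re s_0)f/(s-s_0)\in A_0$. Thus $\fM_\varphi=uR$. Multiplication by $u$ is isometric, so $\fM_\varphi^2=u^2R$ is closed, and it consists of single products.

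\medskip
\noindent{\bf Type (c) with $\sigma=0$.}
For $\varphi$ of type (c), put $w_t=e_t/\varphi(e_t)$. If $\sigma=0$, Lemma~\ref{average} applies with $Q=R$ and $v_t=w_t$. The ideal $J$ is contained in $\fM_\varphi$, and $\mC+J$ is closed and dense in $R$. Hence $J=\fM_\varphi$, and $\fM_\varphi$ factors by Proposition~\ref{cohen}.

\medskip
\noindent{\bf Type (c) with $\sigma>0$: two products suffice.}
Let $u=w_1-1\in\fM_\varphi$. Since $\|uf\|_\infty\geq(e^\sigma-1)\|f\|_\infty$, the ideal $u^2R$ is closed. In $Q=R/u^2R$, let $v_t$ be the class of $w_t(1-tu)$. Then $v_tv_{t'}=v_{t+t'}$ and $v_0=v_1=1$. So the family $(v_t)$ is periodic, and therefore bounded. Let $J$ be as in Lemma~\ref{average}, and let $\widetilde J\subset\fM_\varphi$ be its preimage in $R$. Multiplying the congruence $w_t(1-tu)\equiv1$ by $1+tu$, we find that
\begin{equation}\label{jet}
w_t-1-tu\in\widetilde J\qquad(t\geq0).
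\end{equation}
Hence the closed subspace $\mC+\mC u+\widetilde J$ is dense in $R$, and so $\fM_\varphi=\mC u+\widetilde J$. It follows that $\widetilde J$ contains the closure of $\fM_\varphi^2$. By Proposition~\ref{cohen}, applied to $J$, every element of $\widetilde J$ has the form $xy+u\cdot uz$ with $x,y\in\widetilde J$ and $z\in R$. Thus $\widetilde J=\fM_\varphi^2$, and the width is at most $2$.

\medskip
\noindent{\bf Type (c) with $\sigma>0$: one product does not suffice.}
Let $\tau_1=\sqrt2$ and $\tau_2=\sqrt3$. By \eqref{jet},
\[
F=(w_{\tau_1}-1-\tau_1u)+i(w_{\tau_2}-1-\tau_2u)\in\fM_\varphi^2.
\]
Choose $\mQ$-linear maps $\ell_1,\ell_2:\mR\to\mR$ with $\ell_k(1)=0$ and $\ell_k(\tau_l)=\delta_{kl}$. For $\xi=\xi_1+i\xi_2\in\mC$, let $\psi_\xi$ be the character $\chi\exp(i\xi_1\ell_1+i\xi_2\ell_2)$, where $\varphi=\varphi_{\sigma,\chi}$. For $x\in R$ and $|z|<\sigma$, put
\[
x^\sharp(z,\xi)=(x_{AP_+})_{\psi_\xi}(\sigma+z).
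\]
This expression is multiplicative in $x$, continuous in $(z,\xi)$ and holomorphic in $z$, and $x^\sharp(0,0)=\varphi(x)$. Since $u^\sharp=e^{-z}-1$ and $w_{\tau_k}^\sharp=e^{-\tau_kz+i\xi_k}$, we have
\[
F^\sharp(z,\xi)=i\xi+\kappa z^2+O\bigl(|z|^3+|z||\xi|+|\xi|^2\bigr),\qquad2\kappa=\tau_1^2-\tau_1+i(\tau_2^2-\tau_2)\neq0.
\]
Suppose that $F=xy$ with $x,y\in\fM_\varphi$. Then $x^\sharp(\cdot,0)$ and $y^\sharp(\cdot,0)$ both vanish at $0$, so both zeros are simple. By Rouch\'e's theorem, for small $\xi$ the function $x^\sharp(\cdot,\xi)$ has a unique zero $z(\xi)$ near $0$. This zero depends continuously on $\xi$, and $z(0)=0$. The equation $F^\sharp(z(\xi),\xi)=0$ gives
\[
\kappa z(\xi)^2=-i\xi\,(1+o(1))\qquad(\xi\to0).
\]
As $\xi$ runs once around a small circle about $0$, the right side has winding number $1$, while the left side has even winding number. This contradiction shows that the width is $2$.
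\end{proof}

In every case we have found that $\fM_\varphi^2$ is closed and has codimension at most one in $\fM_\varphi$. A point derivation at $\varphi$ vanishes on $\fM_\varphi^2$, so we obtain one more consequence.

\begin{corollary}
Every point derivation on $A_0+AP_+$ is continuous.
\end{corollary}

\begin{thebibliography}{99}

\bibitem{AS} R. Arens and I. M. Singer, Generalized analytic functions, \emph{Trans. Amer. Math. Soc.} 81 (1956), 379--393.

\bibitem{Co} P. J. Cohen, Factorization in group algebras, \emph{Duke Math. J.} 26 (1959), 199--205.

\bibitem{DFP} H. G. Dales, J. F. Feinstein and H. L. Pham, Factorization in commutative Banach algebras, \emph{Studia Math.} 259 (2021), 79--120.

\bibitem{FS} M. Frentz and A. Sasane, A subalgebra of the Hardy algebra relevant in control theory and its algebraic-analytic properties, arXiv preprint, May 2013.

\bibitem{Ga} J. B. Garnett, \emph{Bounded Analytic Functions}, Academic Press, 1981.

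\bibitem{Gr} N. Gr{\o}nb{\ae}k, Weighted discrete convolution algebras, in \emph{Radical Banach Algebras and Automatic Continuity}, Lecture Notes in Math. 975, Springer, 1983.

\bibitem{Ho} K. Hoffman, Bounded analytic functions and Gleason parts, \emph{Ann. of Math.} 86 (1967), 74--111.

\bibitem{JT} B. Jessen and H. Tornehave, Mean motions and zeros of almost periodic functions, \emph{Acta Math.} 77 (1945), 137--279.

\bibitem{Ou} S. I. Ouzomgi, A commutative Banach algebra with factorization of elements but not of pairs, \emph{Proc. Amer. Math. Soc.} 113 (1991), 435--441.

\bibitem{RU} W. Ramey and D. Ullrich, Bounded mean oscillation of Bloch pull-backs, \emph{Math. Ann.} 291 (1991), 591--606.

\bibitem{Ra} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{Ru} W. Rudin, \emph{Fourier Analysis on Groups}, Interscience, 1962.

\bibitem{Si} S. J. Sidney, Point derivations in certain sup-norm algebras, \emph{Trans. Amer. Math. Soc.} 131 (1968), 119--127.

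\bibitem{Wi} G. A. Willis, Examples of factorization without bounded approximate units, \emph{Proc. London Math. Soc.} (3) 64 (1992), 602--624.

\end{thebibliography}

\end{document}
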